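# The Pseudoflow Algorithm: A Short Proof of Its Correctness and Complexity

Claude

*Autonomous unpublished manuscript*

We give a short proof of Hochbaum's theorem that the labeling pseudoflow algorithm, started from any pseudoflow in a network with $n$ nodes and $m$ arcs, finds a minimum cut in $O(mn\log n)$ time, and a maximum flow in $O(m\log n)$ additional time. One lemma about five local moves bounds both the number of mergers and the work of finding them. One pass of cycle canceling produces the flow and proves the cut optimal. The only imported tool is the dynamic trees data structure. The same argument covers pseudoflow-simplex with the lowest label rule. It also covers the parametric minimum-cut problem with monotone source and sink capacities, in $O(mn\log n+kn)$ time for $k$ sorted parameter values and, when the capacities are linear, in $O(mn\log n)$ time for all breakpoints in an interval.

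*Subject classifications:* flow algorithms; pseudoflow algorithm; maximum flow; parametric flow; network simplex.

## 1. Introduction

The maximum-flow problem asks how much flow can be sent from a source to a sink through arcs of limited capacity. The push-relabel algorithm of Goldberg and Tarjan (1988) solves it by moving excess from node to node, guided by labels. The pseudoflow algorithm of Hochbaum (2008), which descends from the closure algorithm of Lerchs and Grossmann (1965), permits deficits as well, and moves excess along the branches of a forest.

Hochbaum's analysis has several layers: a superoptimality property, four label invariants, a study of what happens between two uses of a merger arc, a depth-first search organized in phases, and two flow decompositions. Hochbaum and Orlin (2013), the closest earlier work, simplified the description by relating the algorithm to the simplex method for a maximum preflow problem. With a new depth-first search, they also obtained faster bounds for the highest label variant. We state the algorithm in the form that became customary after 2008, which stops at label $n$ (Fishbain et al. 2010, Chandran and Hochbaum 2011).

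The proof given here rests on one observation. Flow is sent only from child to parent, a parent never has the higher label, and a tree arc is removed only when saturated. Hence *an arc can become eligible for a merger only when its tail is relabeled*. This extends the current-arc lemma of Goldberg and Tarjan (1988) to forests, and it makes no reference to excesses. We obtain the following.

(1) The main theorem of Hochbaum (2008), for the lowest label, highest label, and hybrid variants at once, from any initial pseudoflow (Theorem 3.1).

(2) The parametric bounds, for monotone source and sink capacities at given parameter values, and for linear ones over an interval (Theorems 6.1 and 6.2).

(3) The same bounds for pseudoflow-simplex with the lowest label rule (Theorem 7.1).

Section 2 fixes notation and §3 states the algorithm and the theorem. The whole proof is in §§4 and 5. Sections 6 and 7 give the extensions, and §8 compares the argument with earlier ones.

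## 2. Preliminaries and Notation

The network has nodes $V\cup\{s,t\}$, a set $A$ of arcs within $V$ with at most one arc per pair of nodes, and source and sink arcs $(s,v)$ and $(v,t)$. Capacities $c$ are nonnegative reals, and $C(P,Q)$ is the total capacity of the arcs from $P$ to $Q$. Let $n=|V|$ and $m=|A|$. In time bounds we assume $m\ge n$; otherwise read $m+n$ for $m$.

The *weight* of $v$ is $w_v=c_{sv}-c_{vt}$, and the *surplus* of $D\subseteq V$ is $\sigma(D)=w(D)-C(D,V\setminus D)$. The cut with source set $D\cup\{s\}$ has capacity $C(\{s\},V)-\sigma(D)$. Minimum cuts therefore correspond to sets of maximum surplus, that is, to maximum blocking cuts.

A *pseudoflow* is a vector $0\le f\le c$. We take it to saturate the source and sink arcs, which can always be arranged. The *excess* $e(v)$ is the inflow of $v$ minus its outflow. An arc $(u,v)\in A$ can be used in either direction, with residual capacities $c^f_{uv}=c_{uv}-f_{uv}$ and $c^f_{vu}=f_{uv}$. In §§3 and 4, "arc" means one of these $2m$ directed arcs. An arc is *residual* if its residual capacity is positive, and *saturated* otherwise.

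We keep a rooted spanning forest on $V$ whose edges come from $A$. Its trees are *branches*, $p(u)$ is the parent of $u$, and $(u,p(u))$ is a *parent arc*. The forest is *normalized* if only roots have nonzero excess. Every normalized tree of Hochbaum (2008) gives such a forest, and the forest of singletons is normalized for every pseudoflow. A branch and its nodes are *strong* if its total excess is positive, and *weak* otherwise.

**Dynamic trees** (Sleator and Tarjan 1983, as extended by Goldberg et al. 1991). Consider a rooted forest with a key at each node and a value for each direction of each edge. It can be stored in $O(n)$ space so that each of the following takes $O(\log n)$ amortized time:

(a) find the root of a node, change the root of a tree, link two trees, or read or cut an edge;

(b) on the path from a node to its root, find the first arc of least value,¹ or subtract a number from all upward values and add it to all downward values;

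(c) change a key, or find a node of least key in a tree.

## 3. The Description of the Labeling Pseudoflow Algorithm

Each node has a label $\ell_v$, initially zero. The *drop* of an arc $(u,v)$ is $\ell_u-\ell_v$. An arc is *admissible* if it is residual, has drop 1, and is not a parent arc. A node is *lowest* if it has the same label as its root. The algorithm is built from five *moves*.

- **Raise** $u$: add 1 to $\ell_u$, where $u$ is lowest, no admissible arc leaves $u$, and no child of $u$ has label $\ell_u$.
- **Invert** at $u$: make a lowest node $u$ the root of its branch.
- **Link** $(u,v)$: set $p(u)=v$, where $u$ is a root and $(u,v)$ is admissible.
- **Push**: send flow along a parent arc, within its residual capacity.
- **Split**: remove a saturated parent arc from the forest.

The input is any pseudoflow with a normalized forest.

```
procedure pseudoflow
  while some strong branch has a root of label < n do
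    choose such a branch, and do one of the following
    at a lowest node u of it:
      {relabel} raise u;
      {merger}  for an admissible arc (u,v):
                invert at u; link (u,v); normalize the merged branch;
  end

procedure normalize
  while some nonroot node y has e(y) > 0 do
    push min{e(y), residual capacity} along (y,p(y));
    if e(y) > 0 then split (y,p(y));
  end
```

A step is always available, because a deepest lowest node either has an admissible arc or can be raised. The *lowest label* and *highest label* variants choose the branch by the label of its root, and the *hybrid* variant chooses it arbitrarily.

**Theorem 3.1.** *From any pseudoflow with a normalized forest, and whatever choices are made, the algorithm stops after at most $2m(n-1)$ mergers. The strong nodes, together with $s$, then form the source set of a minimum cut. The lowest label, highest label, and hybrid variants can be implemented in $O(mn\log n)$ time. A maximum flow is obtained in $O(m\log n)$ additional time.*

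## 4. The Complexity of the Algorithm

### 4.1. The Labels

**Lemma 4.1.** *Throughout any sequence of moves:*

(i) *parent arcs have drop 0 or 1, and residual arcs have drop at most 1;*

(ii) *an arc $(u,v)$ can become admissible only when $u$ is raised.*

**Proof.** Initially all drops are zero. Suppose (i) holds before a move. Then labels do not increase toward a root. So the path from a lowest node to its root has constant label, and a link joins two different branches. We check each move.

*Raise $u$.* The parent arc of $u$, if any, has drop 0, and residual arcs leaving $u$ have drop at most 0. These drops increase by 1. Drops of arcs entering $u$ decrease by 1, so those from children become 0 and the residual ones become at most 0.

*Invert.* Only arcs of drop 0 become, or cease to be, parent arcs.

*Link.* The new parent arc has drop 1.

*Push.* Only the reverse of the parent arc can become residual, and its drop is at most 0.

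*Split.* The arc that ceases to be a parent arc is not residual. □

**Corollary 4.1.** *The algorithm makes at most $n^2$ raises, $2m(n-1)$ mergers, and $(2m+1)(n-1)$ splits.*

**Proof.** Labels never exceed $n$. Linking an arc makes it inadmissible, so by (ii) each arc is linked at most once for each label $1,\dots,n-1$ of its tail. Each split removes an initial or a linked edge. □

**Lemma 4.2.** *When the algorithm stops, no residual arc leads from a strong node to a weak node.*

**Proof.** A split creates a strong root, and a strong root stays strong as long as it is a root. Thus every weak root has been a weak root from the start, and has label 0. If there is a strong node, each weak branch has at most $n-1$ nodes, so by (i) its labels are at most $n-2$. Strong nodes have label $n$. An arc from a strong node to a weak node therefore has drop at least 2, and is not residual. □

### 4.2. Data Structures

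Store the forest in dynamic trees, with residual capacities as values. Each node has a pointer into its list of outgoing arcs, reset when the node is raised. The key of $u$ is $2\ell_u+1$ if its pointer has reached the end of the list, and $2\ell_u$ otherwise. Strong branches with root label below $n$ are kept in a heap, ordered by their least keys.

In the chosen branch, find a node $u$ of least key. It is a lowest node.

- If its key is even, advance its pointer past one arc, and perform the merger if that arc is admissible. By Lemma 4.1(ii), all arcs behind a pointer are inadmissible.
- If its key is odd, no lowest node of the branch has an admissible arc. List these nodes by repeated least-key queries and raise them all. This has the effect of legal raises made children first.

To normalize after a merger, let $x$ be the former root. Let $a$ be the first arc of least residual capacity, say $\gamma$, on the path from $x$ to the new root. If $e(x)\le\gamma$, all of $e(x)$ reaches the root. Otherwise more than $\gamma$ units reach the tail of $a$, so $a$ is split and exactly $\gamma$ units go on to the root. We therefore send $\gamma$ along the whole path, split $a$, and treat the rest of $e(x)$ in the same way on the shorter path.

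Each pointer advance, raise, merger, and split thus uses $O(1)$ tree and heap operations. There are at most $2mn$ pointer advances, so by Corollary 4.1 the total time is $O(mn\log n)$.

### 4.3. The Original Labeling Rule

Hochbaum (2008, §6.3) also states a rule that does not mention roots. It selects a residual arc $(u,v)$ from a strong node to a weak node with $L=\ell_v$ least, lifts all smaller strong labels to $L+1$, and merges along $(u,v)$. It stops when there is no such arc.

This is an execution of the procedure above, possibly stopped early. As in Lemma 4.2, $L\le n-2$. Lift the labels one level at a time, lowest level first and children first. Each raise is legal, since an admissible arc would end at a weak node of label below $L$. Afterwards $\ell_u=L+1$ by Lemma 4.1(i), so $u$ is lowest and $(u,v)$ is admissible.

Conversely, §4.2 carries out this rule if it always takes the branch of least key. Each merger then has a head of least possible label, and all strong nodes of a level are raised before any arc at the next level is examined.

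## 5. Flow Recovery and Optimality

The first lemma is the acyclic-flow procedure of Sleator and Tarjan (1983). We recall its proof.

**Lemma 5.1.** *A nonnegative function $f$ on the arcs of a directed graph can be written in $O(m\log n)$ time as $h+g$, where $h,g\ge0$, $h$ is a circulation, and the arcs with $g>0$ contain no directed cycle.*

**Proof.** Start with $g=f$ and a new forest of singletons, and repeatedly take a root $u$. If no arc leaves $u$, delete $u$ and discard the arcs entering it. Otherwise take an arc $(u,v)$. If $v$ is in another tree, make $(u,v)$ a parent arc. If not, $(u,v)$ closes a cycle with the tree path from $v$ to $u$. Subtract the least value of $g$ around this cycle, and discard one arc whose value is now zero. Discarded arcs leave the forest and keep their values.

Each arc is linked at most once and discarded once, so $O(m)$ tree operations suffice. An arc that ends with $g>0$ had its head deleted before its tail, so such arcs contain no cycle. □

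**Lemma 5.2.** *Let $f$ be a pseudoflow and $V=S\cup W$ a partition with $e\ge0$ on $S$, $e\le0$ on $W$, and no residual arc from $S$ to $W$. Then $(S\cup\{s\},W\cup\{t\})$ is a minimum cut, and a maximum flow can be found in $O(m\log n)$ time.*

**Proof.** The pseudoflow saturates every forward arc of the cut and vanishes on every backward arc. Identify $s$ and $t$ as one node $r$, and write $f=h+g$ by Lemma 5.1. Then $h\le f$ is a feasible flow in the original network, and $g$ has the same excesses as $f$ on $V$.

Suppose $g$ is positive on a forward arc of the cut. In $g$, a node of $S$ with positive outflow has positive inflow, and none of it comes from $W$. So we can walk backward from the arc along positive arcs, and by acyclicity we reach $r$. Symmetrically, we can walk forward from it to $r$. This closes a cycle of positive arcs, a contradiction.

Hence $h$ saturates the forward arcs and vanishes on the backward arcs. Its value equals the capacity of the cut, so both are optimal. □

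**Proof of Theorem 3.1.** The counts and the time bound are in Corollary 4.1 and §4.2. By Lemma 4.2, the final sets of strong and weak nodes satisfy the hypotheses of Lemma 5.2. □

**Remark 5.1.** The construction gives a feasible flow $h\le f$ for every pseudoflow. Theorem 8.1 of Hochbaum (2008), read with its Definition 8.1, also asks that $h=f$ on all out-of-tree arcs. This is not always possible. On the path $s,u,v,t$ with capacities $3,2,1$, the only merger leaves 2 units on the out-of-tree arc $(u,v)$, whereas no feasible flow exceeds 1. Optimality requires agreement only on the cut, which Lemma 5.2 provides.

## 6. The Parametric Pseudoflow Algorithm

Let source capacities be nondecreasing and sink capacities nonincreasing in a parameter $\lambda$, each computable in constant time. Then every weight $w_v(\lambda)$ is nondecreasing.

**Theorem 6.1.** *Minimum cuts for $\lambda_1<\dots<\lambda_k$, given one at a time, can be found in $O(mn\log n+kn)$ time.*

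**Proof.** After stopping at $\lambda_i$, add the increase of each weight to the excess of its node, and keep all labels and pointers. The strong branches have label $n$ and take no further part. Normalize the weak branches, children first, and resume.

The whole computation is one sequence of moves, so Corollary 4.1 and §4.2 bound its total cost apart from these updates. No new weak root appears, so Lemmas 4.2 and 5.2 apply at every stop.

An update takes $O(n)$ time: traverse the dynamic trees to read the forest and its values, compute the pushes in one pass from the leaves, and rewrite the values without changing the shape of the structure. Splits cost $O(\log n)$ each and are already counted. Each weak root turns strong, and so enters the heap, at most once. □

The next proof uses the line intersections of Eisner and Severance (1976) and the two simultaneous runs of Gallo et al. (1989). It locates a middle breakpoint before recursing, so that no run has to survive a contraction.

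**Theorem 6.2.** *If the weights are linear and nondecreasing, all breakpoints of the minimum-cut value in an interval $[a,b]$, with a minimum cut between consecutive breakpoints, can be found in $O(mn\log n)$ time.*

**Proof.** *The smallest optimal set.* Summing excesses over $D$ gives
$$\sigma(D)=e(D)-C^f(D,V\setminus D),$$
where $C^f$ is total residual capacity. For a final pseudoflow, the optimal sets are therefore those that contain every positive excess, contain no negative excess, and have no outgoing residual arc. The smallest one, $S(\lambda)$, consists of the nodes reachable from a positive excess. It is found in $O(m)$ time.

Reversing all arcs and negating all weights preserves the condition of Lemma 5.2, with $S$ and $W$ exchanged. So $S(\lambda)$ can also be read from a *backward* run on the reversed network, to which Theorem 6.1 applies for decreasing $\lambda$.

These sets are nested. For $\lambda\le\mu$, $X=S(\lambda)$, and $Y=S(\mu)$, submodularity of cuts and monotonicity of weights give
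$$\sigma_\lambda(X)-\sigma_\lambda(X\cap Y)\le\sigma_\lambda(X\cup Y)-\sigma_\lambda(Y)\le\sigma_\mu(X\cup Y)-\sigma_\mu(Y)\le0,$$
so $X\subseteq Y$. Contracting $S(a)$ into $s$ and $V\setminus S(b)$ into $t$ adds constants to the remaining weights. We may thus assume $S(a)=\varnothing$ and $S(b)=V\ne\varnothing$.

*The middle breakpoint.* Starting from $a$ and $b$, maintain $\alpha<\beta$ such that $X=S(\alpha)$ and $Y=S(\beta)$ satisfy $|X|\le n/2<|Y|$. Since $X$ is optimal at $\alpha$ but not at $\beta$, the surplus lines of $X$ and $Y$ cross at a unique $\lambda\in[\alpha,\beta)$. Compute $Z=S(\lambda)$. It cannot be $Y$, because $X$ is smaller and has the same surplus.

- If $Z=X$, convexity of the maximum surplus shows that $X$ is optimal on $[\alpha,\lambda]$ and $Y$ on $[\lambda,\beta]$. Stop.
- Otherwise $X\subsetneq Z\subsetneq Y$. Replace $\alpha$ by $\lambda$ if $|Z|\le n/2$, and replace $\beta$ by $\lambda$ if not.

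There are at most $n$ such probes.

Keep a forward run stopped at $\alpha$ and a backward run stopped at $\beta$. For a probe, copy both in $O(m)$ time. Advance the copies to $\lambda$ in alternating elementary steps until one finishes and reveals $Z$. If $|Z|\le n/2$, finish and retain the forward copy, and otherwise the backward one. The discarded copy used at most one step more than the retained one. The retained copies form two monotone runs, so by Theorem 6.1 the search takes $O(mn\log n)$ time.

*The recursion.* It remains to treat $X$ over $[a,\alpha]$ and $V\setminus Y$ over $[\beta,b]$, contracting the other nodes as above. Subproblems at depth $j$ have disjoint nodes and arcs, and at most $n/2^j$ nodes each. Together they cost $O((m+n)2^{-j}n\log n)$. Summing over $j$ proves the bound. □

## 7. Pseudoflow-Simplex

In pseudoflow-simplex, each branch has one designated node, which we call its *carrier*, and only carriers have nonzero excess. The entering arc $(u,v)$ and the labels are chosen as in §4.3. Let $x$ and $y$ be the carriers of the strong and weak branches involved. Let $\delta$ be the minimum of the list consisting of $e(x)$, the residual capacities along the path $x,\dots,u,v,\dots,y$, and $-e(y)$.

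A pivot joins the two branches and sends $\delta$ units from $x$ to $y$. The first item of the list that attains $\delta$ leaves the basis. If it is an arc, that arc is removed. If it is $e(x)$ or $-e(y)$, the corresponding node ceases to be a carrier.

Hochbaum (2008, §10) roots each branch at its carrier and observes that labels are then not monotone along branches. Monotonicity is restored by choosing different roots, which changes no pivot.

**Theorem 7.1.** *With the rule of §4.3, pseudoflow-simplex makes at most $2m(n-1)$ pivots and finds a minimum cut and a maximum flow in $O(mn\log n)$ time. Theorems 6.1 and 6.2 hold with it in place of the pseudoflow algorithm.*

**Proof.** Initially the roots are the carriers. We maintain this for weak branches only. Perform a pivot by inverting at $u$, linking $(u,v)$, pushing $\delta$ along the parent arcs from $x$ to the root $y$, and splitting the leaving arc if there is one. These are all moves.

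If $e(x)$ leaves the basis, the merged branch is weak, with root and carrier $y$. Otherwise $\delta<e(x)$ and the branch containing $x$ is strong. Any other piece is weak, with root and carrier $y$.

Thus no new weak root appears, and §§4 and 5 apply, with one bottleneck search per pivot. The parametric update touches only weak branches, whose roots are their carriers, so §6 applies as well. □

## 8. Comparing the Proofs

The following table shows what replaces each part of the proof in Hochbaum (2008).

| Hochbaum (2008) | Here |
|---|---|
| Four invariants, checked for each labeling rule, and the history of a merger arc (§6.3, Lemma 7.1) | Lemma 4.1, one check per move |
| Phases and depth-first search (Lemma 7.2) | Lemma 4.1(ii) and a least-key query |
| Superoptimality (§4), residual paths, and two flow decompositions (§8) | Lemma 5.2, with one pass of cycle canceling |
| Out-of-tree arcs at their bounds, and positive downward residual capacities | Not needed |

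The one additional tool is the least-key query, which Hochbaum uses only for the simplex variant. It plays no part in the correctness proof or in the count of mergers.

In contrast with the approach of Hochbaum and Orlin (2013), Theorem 3.1 needs no auxiliary preflow problem, no simplex bases, and no search order within a branch. This comparison concerns their method as a whole. We have not compared the two texts line by line, and we claim no priority for individual cases of Lemma 4.1. Their faster bounds are not reproved here, nor are Hochbaum's results on the unlabeled algorithm, on $s,t$-tree networks, or on breakpoints of nonlinear capacities.

Several ingredients are borrowed. Bounding the drop on tree arcs, whether residual or not, goes back to Goldfarb and Hao (1990), and Goldberg et al. (1991) implemented their pivot rule with least-key queries. Current-arc pointers and repeated bottleneck pushes are from Goldberg and Tarjan (1988). Canceling cycles is a standard step in turning a preflow into a flow. What we contribute is the reduction of all the variants treated here to the five moves of Lemma 4.1, and the shorter proof that results.

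## Endnote

1. The original structure breaks ties toward the root. The minimum is found by descending a search tree that stores the path, and preferring the other side in this descent gives the first minimum at the same cost.
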